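# Non-Negative Lagrangean Saddle-Points for Interacting Activities with Non-Concave Terms

Claude

*Autonomous unpublished manuscript*

1.1 In [11] Hurwicz proves that a constrained maximum yields a non-negative saddle-point of the Lagrangean expression when the maximand and the constraint function are concave and continuous, the constraint space is normed, and some point satisfies the constraint strictly. Continuity and normability were soon found to be superfluous [12]. Concavity cannot simply be omitted, and it is the assumption which concerns us here. We consider programs assembled from many activities that interact with one another. We ask of which interactions concavity must be required, and how large an error can result where it is lacking.

1.2 Three lines of earlier work bear on these questions.

The first replaces concavity by a condition on the program as a whole. Examples are the "time-sharing" property [23] and the existence of a continuous selection of Lagrangean maximizers [8]. The infsup-convexity of [17] is even necessary and sufficient for an individual program. We do not seek a logically weaker condition of that kind. Our criterion is read off from the pattern of interaction.

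The second treats activities which do not interact. For an atomless family of them concavity is unnecessary, by Lyapunov's convexity theorem (cf. Aumann and Perles [3]) or, in infinitely many dimensions, by Uhl's theorem [22]. For finitely many activities and $m$ constraints, the error is at most of the order of $m$ times the non-concavity of one activity (Aubin and Ekeland [2]; for refinements see [21], [9]). These results rest on separability.

The third lies outside programming. Concavity of thermodynamic functions is classically obtained by juxtaposing large boxes [18]. Closest to our work is a theorem of Abért and Weiss [1]: an ergodic measure-preserving group action can approximately reproduce the local statistics of a mixture of two copies of itself if and only if it is not strongly ergodic. For such actions, with finitely many choices at each site, this is the convexity phenomenon behind Theorem 2 below. To our knowledge, the extension to arbitrary networks containing both concave and non-concave terms, the exact error constant, and the finite estimate of Theorem 4 are new.\*

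---

\* Several devices are borrowed. Random selection of summands is used by Cassels [7]. On concave interactions the cost (2) is the fractional labelling cost of Kleinberg and Tardos [14]. Section 6 combines the Shapley–Folkman argument [20] with recursive separation [15].

---

1.3 Let $\mathfrak Z$ be a normed linear space and $P_z$ a convex cone in it. We write $z'\geqq z''$ for $z'-z''\in P_z$, and $z>0$ for $z\in\operatorname{Int}P_z$. The symbol $z^*\geqq0$ denotes a continuous linear functional which is non-negative on $P_z$. For a real function $f$ and a $\mathfrak Z$-valued function $g$ on a set $X$, put

$$\phi(x,z^*)=f(x)+z^*[g(x)],\qquad v=\sup\{f(x):x\in X,\ g(x)\geqq0\}.$$

The <u>gap</u> of the program is $\inf_{z^*\geqq0}\sup_{x\in X}\phi(x,z^*)-v$.

A <u>network</u> consists of a measurable space $\Omega$ of <u>sites</u>, a measure space $(E,\nu)$ of <u>interactions</u> with $0<\nu(E)<\infty$, a measurable set $E_c\subseteq E$ of interactions called <u>concave</u>, and measurable maps $r:E\to\{1,2,\dots\}$ and $\tau_i:E\to\Omega$. The <u>scope</u> of $e$ is the finite set $[e]=\{\tau_1e,\dots,\tau_{r(e)}e\}$. All sets of sites considered below are measurable.

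We fix a probability measure $\mu$ on $\Omega$ whose null sets are precisely the sets met by almost no scope.\* Then

$$\nu\{e:[e]\text{ meets }S\}\to0\quad\text{as}\quad\mu(S)\to0.\tag{1}$$

A <u>labelling</u> is a finite system $\theta=(\theta_1,\dots,\theta_n)$ of non-negative measurable functions on $\Omega$ with sum 1. It is <u>$\epsilon$-fine</u> if $\int\theta_k\,d\mu\leqq\epsilon$ for every $k$. For $e\in E_c$ let $c_k(e)=\min_{\omega\in[e]}\theta_k(\omega)$. For $e\notin E_c$ let $c_k(e)$ be 1 if $\theta_k=1$ throughout $[e]$, and 0 otherwise. Put

$$s_\theta(e)=1-\sum_kc_k(e).\tag{2}$$

If the $\theta_k$ are indicator functions, $s_\theta(e)$ is 1 or 0 according as the partition does or does not cut the scope of $e$. If they are constants, $s_\theta$ vanishes on $E_c$. For measurable $w:E\to[0,\infty]$ we define, with $0\cdot\infty=0$,

$$\beta(w)=\lim_{\epsilon\downarrow0}\ \inf\Big\{\int w\,s_\theta\,d\nu:\ \theta\text{ is }\epsilon\text{-fine}\Big\}.\tag{3}$$

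Thus $\beta(w)$ is the least cost of breaking the network into negligible parts.

For $T\subseteq\Omega$ let $\partial T$ be the set of interactions whose scope meets both $T$ and its complement. A set $C$ is <u>rigid</u> if $\mu(C)>0$, $\nu(\partial C)=0$, and

$$\nu(\partial T_n)\to0\quad\text{implies}\quad\mu(C\cap T_n)\,\mu(C\setminus T_n)\to0 .$$

This is the notion of strong ergodicity [19], carried over to networks. By taking for $T_n$ a second rigid set, we see that two rigid sets either coincide or are disjoint, up to null sets. Hence there are, up to null sets, at most countably many. We denote their union by $R$ and put $D=\Omega\setminus R$.

To <u>augment</u> a network is to adjoin, for each site $\omega$, a concave interaction with scope $\{\omega\}$, these carrying the measure $\mu$. On such interactions $s_\theta$ always vanishes. Augmentation therefore changes neither $\beta$ nor the rigid sets.

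---

\* One may normalize $S\mapsto\sum_i2^{-i}\nu\{e:r(e)\geqq i,\ \tau_ie\in S\}$. Property (1) follows from the absolute continuity of each summand and from $\nu\{r>i\}\to0$.

---

1.4 We retain Hurwicz's normed space and his strictly feasible point, but require concavity only on $E_c$. The functions $f$ and $g$ are integrals over $E$, and policies may be combined site by site. Restrictions which link different sites are thus admitted only through $g$.

Theorem 1 bounds the gap in terms of $\beta$, under the numerical proviso (7). When $\beta$ vanishes the proviso can always be met, and the saddle-point is exact. One site with one concave interaction gives the theorem of [11]. An atomless $\mu$ with $r\equiv1$ gives the multiplier rule for non-interacting activities. In both cases $\beta$ is identically zero.

Theorem 2 shows that all programs with bounded terms, a strictly feasible point and a maximizer on an augmented network have saddle-points if and only if almost every interaction within the rigid sets is concave. Theorem 3 shows that, for integrable weights and constraints built from concave one-site terms, $\beta$ is exactly the supremum of the possible gaps. Theorem 4 treats $N$ sites and $m$ constraints on networks of bounded degree with small separators. On the $d$-dimensional grid, $d\geqq2$, with terms of bounded oscillation and constraints of the kind just described, the largest gap is of order $m^{1/d}N^{1-1/d}$.

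2\. The four results are stated here and proved in sections 3–6. Section 7 evaluates the criterion in some examples.

<u>Theorem 1</u>

Let a network be given, and assume the following.

(A) Each site $\omega$ has a set $X_\omega$ of actions. For $\omega$ in a measurable set $\Omega_c$, $X_\omega$ is a convex subset of a linear space. Elsewhere it is arbitrary.

(B) $\mathfrak Z$ is a normed linear space and $P_z$ a convex cone with interior points.

(C) For each $e$, $f_e$ and $g_e$ are functions on $\prod_{\omega\in[e]}X_\omega$, with real values and values in $\mathfrak Z$ respectively. If $e\in E_c$, then $[e]\subseteq\Omega_c$ and $f_e,g_e$ are concave.

(D) $X$ is a set of <u>policies</u>, i.e., of functions $x$ with $x(\omega)\in X_\omega$. For any $x_1,\dots,x_n\in X$ and any labelling $\theta=(\theta_1,\dots,\theta_n)$, $X$ contains the policy

$$x^\theta(\omega)=\begin{cases}\sum_k\theta_k(\omega)x_k(\omega),&\omega\in\Omega_c,\\ x_{k(\omega)}(\omega),&\omega\notin\Omega_c,\end{cases}\tag{4}$$

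where $k(\omega)$ is the first index maximizing $\theta_k(\omega)$.

(E) For each $x\in X$ the following integrals exist:\*

$$f(x)=\int f_e(x)\,d\nu(e),\qquad g(x)=\int g_e(x)\,d\nu(e).\tag{5}$$

(F) There is an $x_*\in X$ with $u=g(x_*)>0$, and $v$ is finite.

(G) $a,b:E\to[0,\infty]$ are measurable, and for any two arguments $\xi,\xi'$,

$$f_e(\xi)\geqq f_e(\xi')-a(e),\qquad g_e(\xi)\geqq g_e(\xi')-b(e)u.\tag{6}$$

(An infinite value imposes no condition.)

Let $\rho>0$ be such that the number $\gamma=\beta(a+\rho b)$ satisfies

$$v-f(x_*)+\gamma<\rho.\tag{7}$$

Then there is a $z_0^*\geqq0$ such that

$$f(x)+z_0^*[g(x)]\leqq v+\gamma\quad\text{for all }x\in X.\tag{8}$$

If $x_0$ maximizes $f$ subject to $x\in X$, $g(x)\geqq0$, then

$$\phi(x,z_0^*)-\gamma\leqq\phi(x_0,z_0^*)\leqq\phi(x_0,z^*)+\gamma\tag{9}$$

for all $x\in X$ and $z^*\geqq0$. In particular, if $\beta(a+b)=0$, then (8) and (9) hold with $\gamma=0$, and $(x_0,z_0^*)$ is a non-negative saddle-point.

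<u>Theorem 2</u>

(i) Assume (A)–(G). Suppose that almost every interaction with scope in $R$ is concave, and that $a+b$ is integrable over $\{e:[e]\subseteq D,\ r(e)\geqq2\}$. Then $\beta(a+b)=0$, so that every maximizer belongs to a non-negative saddle-point.

(ii) Suppose that the non-concave interactions with scope in $R$ have positive measure. Then the augmented network carries a program satisfying (A)–(G), with bounded terms and one scalar constraint, which has a maximizer but no non-negative saddle-point.

<u>Theorem 3</u>

Let $w\geqq0$ be integrable on $E$, and let $\delta>0$. The augmented network carries a program satisfying (A)–(G), with finitely many scalar constraints and with $a=w$, $b=0$ on $E$, which has a maximizer and whose gap is at least $\beta(w)-\delta$.

(By Theorem 1, no such program has a gap exceeding $\beta(w)$.)

<u>Theorem 4</u>

Let $\Omega$ consist of $N$ sites, let $E$ be finite with the counting measure, and let $\mathfrak Z$ have dimension $m$. Call $e$ <u>proper</u> unless it is concave with $r(e)=1$.

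(i) Assume (A)–(G). Suppose that each site lies in the scope of at most $\Delta$ proper interactions, and that $a\leqq\bar a$, $b\leqq\bar b$ on the proper interactions. Suppose that any $n\geqq2$ sites can be divided into two parts, of at most $\lambda n$ sites each, so that at most $\sigma n^\alpha$ interactions have scopes meeting both parts. Here $0<\alpha<1$ and $0<\lambda<1$. Put

$$K=\Big(\frac{\sigma}{1-\lambda^{1-\alpha}}+\frac{\sigma}{1-\lambda^{\alpha}}+\Delta\Big)(m+1)^{1-\alpha}N^\alpha.\tag{10}$$

If $\rho>0$ and $\gamma=K(\bar a+\rho\bar b)$ satisfy (7), then (8) and (9) hold with this $\gamma$.

(ii) Let $d\geqq2$, $k\geqq1$, $l\geqq2$ be integers. Take the $d$-dimensional cubic grid of side $kl$, with its edges as non-concave interactions and a concave interaction at each site. It carries a program satisfying (A)–(G), with $m=k^d$, $\bar a=1$, $\bar b=0$, whose gap is at least $m^{1/d}N^{1-1/d}$.\*\*

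---

\* The second is a Bochner integral in the completion of $\mathfrak Z$, and is required to lie in $\mathfrak Z$. The latter requirement is automatic if $\mathfrak Z$ is complete or $E$ is finite.

\*\* The division required in (i) is available with $\alpha=1/2$ for planar graphs of bounded degree [15], and with $\alpha=1-1/d$ for these grids [16]. Those theorems remove $O(n^\alpha)$ vertices so as to leave two non-adjacent parts of size at most $\lambda n$, with $2/3\leqq\lambda<1$. The removed vertices are then shared between the two parts.

---

3\. Proof of Theorem 1.

(Note: We write $F=(f,g)$ and $F_e=(f_e,g_e)$. Inequalities between pairs are understood componentwise.)

3.1 We first reduce the theorem to the following proposition, in which $\gamma_1,\gamma_2$ are fixed non-negative numbers.

(T) For every $(y,z)$ in the convex hull of $F(X)$ and every $\eta>0$, there is an $x\in X$ with

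$$f(x)\geqq y-\gamma_1-\eta,\qquad g(x)\geqq z-(\gamma_2+\eta)u.\tag{11}$$

<u>Lemma 1</u>. Assume (B) and (F). If (T) holds and $\gamma=\gamma_1+\rho\gamma_2$ satisfies (7), then (8) and (9) hold for some $z_0^*\geqq0$.

<u>Proof</u>.

a. We claim that the convex hull contains no $(y,z)$ with $z\geqq0$ and $y>v+\gamma$. Suppose it does. By (7) we can choose $y'$ with

$$v+\gamma<y'\leqq\min\{y,\ f(x_*)+\rho\}.$$

Since $v\geqq f(x_*)$, (7) also gives $\gamma_2<1$. For small $\eta$ put $t=\gamma_2+\eta<1$, and apply (T) to the point $(1-t)(y,z)+tF(x_*)$. The resulting $x$ satisfies $g(x)\geqq(1-t)z\geqq0$. Hence

$$v\geqq f(x)\geqq y'-t\,[y'-f(x_*)]-\gamma_1-\eta\geqq y'-\gamma-(\rho+1)\eta .$$

This is impossible for small $\eta$.

b. The convex hull is therefore disjoint from the open convex set $\{(y,z):y>v+\gamma,\ z>0\}$. Separate the two by a non-zero continuous functional $(c,z_0^*)$. Being bounded below on the open set, it has $c\geqq0$ and $z_0^*\geqq0$, and

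$$cf(x)+z_0^*[g(x)]\leqq c(v+\gamma)\quad\text{for all }x\in X.$$

If $c=0$, then $z_0^*(u)\leqq0$, which forces $z_0^*=0$ because $u$ is an interior point. Hence we may take $c=1$, and (8) follows.

c. For a maximizer $x_0$ and any $z^*\geqq0$ we have $\phi(x_0,z^*)\geqq v$. Together with (8), this gives both halves of (9).

3.2 The next lemma measures the loss incurred in combining policies.

<u>Lemma 2</u>. For the policy (4) and every $e$,

$$F_e(x^\theta)\geqq\sum_k\theta_k(\tau_1e)\,F_e(x_k)-s_\theta(e)\,\big(a(e),\,b(e)u\big),\tag{12}$$

provided $s_\theta(e)a(e)$ and $s_\theta(e)b(e)$ are finite.

<u>Proof</u>. Write $c_k=c_k(e)$ and $s=s_\theta(e)$. We show that, for some argument $\xi$,

$$F_e(x^\theta)\geqq\sum_kc_kF_e(x_k)+sF_e(\xi).\tag{13}$$

Let $e\notin E_c$. If some $\theta_k$ equals 1 throughout $[e]$, then $x^\theta=x_k$ there and $s=0$. Otherwise $s=1$, and we take $\xi=x^\theta$.

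Let $e\in E_c$. If $s=0$, then $\theta_k=c_k$ on $[e]$ for every $k$. If $s>0$, put

$$\xi(\omega)=s^{-1}\sum_k[\theta_k(\omega)-c_k]\,x_k(\omega),\qquad\omega\in[e],$$

which belongs to $X_\omega$ by convexity. In both cases $x^\theta=\sum_kc_kx_k+s\xi$ on $[e]$, and concavity gives (13).

Finally, the numbers $\theta_k(\tau_1e)-c_k$ are non-negative and have sum $s$. If $s>0$, apply (6) to $\xi$ and $x_k$, multiply by these numbers, and add. In either case (13) becomes (12).

3.3 <u>Lemma 3</u>. Let $H_1,\dots,H_l$ be Bochner integrable functions from $E$ to a Banach space, let $p$ be a probability vector, and let $\delta>0$. There is an $\epsilon>0$ such that, for every $\epsilon$-fine labelling $\theta$, indices $j_1,\dots,j_n$ can be chosen with

$$\Big\|\int\sum_k\theta_k(\tau_1e)H_{j_k}(e)\,d\nu-\sum_jp_j\int H_j\,d\nu\Big\|<\delta.\tag{14}$$

<u>Proof</u>. Replace the $H_j$ by simple functions, with $L^1$ errors adding up to less than $\delta/3$. Each of the two terms in (14) changes by less than $\delta/3$, whatever the labelling and the indices. The simple functions take their values in a finite-dimensional subspace. Give it a Euclidean norm dominating the original one, and let $M$ bound the values in this norm.

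Choose the $j_k$ independently with distribution $p$. The first term in (14) is then a sum of independent random vectors whose expectation is the second term. Writing $\nu_k=\int\theta_k(\tau_1e)\,d\nu$, its mean square deviation is at most

$$M^2\sum_k\nu_k^2\leqq M^2\,\nu(E)\max_k\nu_k .$$

Since $\mu\{\theta_k>\sqrt\epsilon\}\leqq\sqrt\epsilon$, (1) shows that $\max_k\nu_k\to0$ as $\epsilon\to0$, uniformly in $\theta$. For small $\epsilon$, some choice of indices therefore has deviation less than $\delta/3$.

3.4 We can now establish (T). By (7), $\gamma$ is finite. Choose $(1/i)$-fine labellings $\theta^i$ with $\int(a+\rho b)s_{\theta^i}\,d\nu\to\gamma$. Passing to a subsequence, we may suppose that

$$\gamma_1^i=\int a\,s_{\theta^i}\,d\nu\to\gamma_1,\qquad\gamma_2^i=\int b\,s_{\theta^i}\,d\nu\to\gamma_2,\qquad\gamma_1+\rho\gamma_2=\gamma .$$

Let $(y,z)=\sum_jp_jF(x_j)$ and $\eta>0$. Take $0<\delta<\eta/3$ so small that the ball of radius $\delta$ about $(\eta/3)u$ lies in $P_z$. Apply Lemma 3 to $H_j(e)=F_e(x_j)$, with the maximum norm on pairs. Take $i$ so large that $\theta^i$ is fine enough, $\gamma_1^i<\gamma_1+\eta/3$, and $\gamma_2^i<\gamma_2+\eta/3$.

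Let $x$ be the policy (4) formed from $\theta^i$ and $x_{j_1},\dots,x_{j_n}$. Integrating (12) and using (14), we obtain

$$f(x)\geqq y-\gamma_1^i-\eta/3,\qquad g(x)-z+(\gamma_2^i+\eta/3)u\in\overline{P_z}.$$

The closure is taken at first in the completion. Since the vector lies in $\mathfrak Z$, it belongs to the closure in $\mathfrak Z$. Adding a positive multiple of the interior point $u$ brings it into $P_z$. Thus (11) holds, and Lemma 1 applies.

If $\beta(a+b)=0$, then $\beta(a+\rho b)\leqq\max(1,\rho)\beta(a+b)=0$, and any $\rho>v-f(x_*)$ satisfies (7). Theorem 1 is proved.

4.1 Theorem 2(i) depends on a property of networks which does not involve any program.

<u>Lemma 4</u>. For every $\epsilon>0$, $D$ has a finite partition into sets of $\mu$-measure at most $\epsilon$ such that the interactions whose scopes meet two of the sets have $\nu$-measure less than $\epsilon$.

<u>Proof</u>.

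a. Call the last-mentioned measure the <u>cut</u> of the partition. Let $q(\eta)$ be the infimum of $\sum_{S\in\Pi}\mu(S)^2$ over the finite partitions $\Pi$ of $D$ with cut less than $\eta$. As $\eta\downarrow0$, $q(\eta)$ increases to a limit $q$. It suffices to prove $q=0$. Suppose $q>0$.

Choose $\Pi_n$ with cut less than $1/n$ and sum of squares less than $q+1/n$, and let $S_n$ be a member of largest measure. Then $\mu(S_n)\geqq q(1/n)$. Also $\nu(\partial S_n)<1/n$, because $\nu(\partial D)=0$.

If $\nu(\partial T)<\eta$, splitting $S_n$ by $T$ gives a partition with cut less than $\eta+1/n$. Consequently

$$2\mu(S_n\cap T)\,\mu(S_n\setminus T)\leqq q+1/n-q(\eta+1/n).\tag{15}$$

b. Along a subsequence, the indicators of the $S_n$ converge weakly in $L^2(\mu)$ to a function $h$. It satisfies $0\leqq h\leqq1$ and $\int h\,d\mu\geqq q$, and it vanishes off $D$. All limits below are taken along this subsequence. In (15) take $\eta=1/n$ and $T=S_j$, and let $j\to\infty$. We get

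$$2\int_{S_n}h\,d\mu\int_{S_n}(1-h)\,d\mu\leqq q+1/n-q(2/n).$$

Letting $n\to\infty$ gives $\int h^2\,d\mu\cdot\int h(1-h)\,d\mu=0$. Hence $h$ is the indicator of a set $C\subseteq D$ with $\mu(C)\geqq q$.

c. Testing the weak convergence on $C$ and on its complement shows that $\mu(S_n\,\triangle\,C)\to0$. By (1), $\nu(\partial C)=0$. Passing to the limit in (15), we find

$$2\mu(C\cap T)\,\mu(C\setminus T)\leqq q-q(2\eta)\quad\text{whenever }\nu(\partial T)<\eta .$$

The right member tends to zero with $\eta$. Thus $C$ is rigid, which contradicts $C\subseteq D$.

4.2 <u>Proof of Theorem 2(i)</u>.

Take the partition of Lemma 4 and an integer $n\geqq1/\epsilon$. Form the labelling which consists of the indicators of the members of the partition, together with $n$ copies of the function equal to $1/n$ on $R$ and to 0 on $D$. It is $\epsilon$-fine.

Almost every scope lies in $R$ or in $D$. On almost every interaction of the first kind $s_\theta=0$, since the interaction is concave and $\theta$ is constant on $R$. On those of the second kind $s_\theta=0$ unless the scope is cut. The cut interactions have $r(e)\geqq2$ and measure less than $\epsilon$. By the integrability assumed, $\int(a+b)s_\theta\,d\nu\to0$ as $\epsilon\to0$.

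5.1 We turn to the converse assertions. In the programs constructed below, $\Omega_c=\Omega$ and every $X_\omega$ is the same simplex. The set $X$ consists of all labellings with a fixed number of components. The terms belonging to $E$ are

$$f_e(\theta)=-w(e)s_\theta(e),\qquad g_e=0 .$$

They satisfy (6) with $a=w$, $b=0$. They are concave for $e\in E_c$, since a sum of minima is concave. The remaining terms are bounded and affine, and belong to the adjoined one-site interactions.

Such a program can be given a maximizer at an arbitrarily small sacrifice of gap. Indeed, the feasible labellings, modulo null sets, form a complete metric space under

$$d(\theta,\theta')=\int\sum_k|\theta_k-\theta'_k|\,d\mu .$$

A convergent sequence has a subsequence which converges on almost every scope, and $s_\theta(e)$ is lower semicontinuous in the values of $\theta$ on $[e]$. By Fatou's lemma $f$ is upper semicontinuous, and it is bounded above.

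Ekeland's principle [10] then provides, for each $\eta>0$, a feasible $\theta^0$ which maximizes $f-\eta\,d(\cdot,\theta^0)$ over the feasible set. The added expression consists of bounded concave one-site terms and lies between $-2\eta$ and 0. It reduces the gap by at most $2\eta$. Hence we need only estimate gaps.

5.2 <u>Proof of Theorem 3</u>.

Choose $\epsilon$ so small that the infimum in (3) exceeds $\beta(w)-\delta/2$, and take $n>1/\epsilon$. On the labellings with $n$ components, maximize $f(\theta)=-\int ws_\theta\,d\nu$ subject to

$$\epsilon-\int\theta_k\,d\mu\geqq0\qquad(k=1,\dots,n).$$

The constant labelling $(1/n,\dots,1/n)$ is strictly feasible. Every feasible labelling is $\epsilon$-fine, so $v\leqq-\beta(w)+\delta/2$.

Consider the $n$ labellings in which one component is identically 1. Each has $f=0$, and the average of their constraint vectors is positive. Hence $\sup_\theta\phi(\theta,z^*)\geqq0$ for every $z^*\geqq0$. The gap is at least $\beta(w)-\delta/2$, and 5.1 finishes the proof.

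5.3 <u>Proof of Theorem 2(ii)</u>.

Some rigid set $C$ contains the scopes of a set of non-concave interactions of positive measure. We use labellings $\theta=(t,1-t)$, and write

$$I(t)=\int s_\theta\,d\nu,\qquad\bar t=\frac1{\mu(C)}\int_Ct\,d\mu,\qquad I_0=\inf\{I(t):\tfrac14\leqq\bar t\leqq\tfrac34\}.\tag{16}$$

a. We show that $I_0>0$. Suppose that $I(t_n)\to0$ with $\frac14\leqq\bar t_n\leqq\frac34$. For every interaction, $s_\theta(e)\geqq\max_{[e]}t-\min_{[e]}t$. Hence

$$\int_0^1\nu(\partial\{t_n>c\})\,dc\leqq I(t_n)\to0 .$$

Along a subsequence the integrand tends to zero for almost every $c$. Rigidity and bounded convergence give

$$\int_C\int_C|t_n(\omega)-t_n(\omega')|\,d\mu\,d\mu=2\int_0^1\mu(C\cap\{t_n>c\})\,\mu(C\cap\{t_n\leqq c\})\,dc\to0 .$$

Thus $\int_C|t_n-\bar t_n|\,d\mu\to0$, and the measure of the part of $C$ on which $t_n$ equals 0 or 1 tends to zero. By (1), so does the measure of the interactions meeting that part. Every other non-concave interaction with scope in $C$ has $s_\theta=1$. This contradicts $I(t_n)\to0$.

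b. Consider the program

$$f(t)=-I(t)-4I_0\bar t,\qquad g(t)=\bar t-\tfrac12 .\tag{17}$$

The policy $t\equiv1$ is strictly feasible. A feasible $t$ has $f(t)\leqq-3I_0$: this follows from (16) if $\bar t\leqq\frac34$, and from $I\geqq0$ otherwise.

On the other hand, the average of $F$ over the two policies $t\equiv0$ and $t\equiv1$ is $(-2I_0,0)$. Hence the gap is at least $I_0$. By 5.1 we obtain a program with a maximizer and a positive gap. It has no non-negative saddle-point, since such a point would make the gap zero.

6.1 <u>Proof of Theorem 4(i)</u>.

Given $x_1,\dots,x_n\in X$ and a probability vector $p$, we shall construct a labelling such that

$$\sum_e\sum_k\theta_k(\tau_1e)F_e(x_k)=\sum_kp_kF(x_k)\tag{18}$$

and $s_\theta$ vanishes except on at most $K$ proper interactions. Lemma 2 then yields (T) with $\gamma_1=K\bar a$ and $\gamma_2=K\bar b$, and Lemma 1 yields the assertion.

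The constant labelling $\theta\equiv p$ satisfies (18). If $m+1>N$ it already serves, for there are at most $\Delta N\leqq K$ proper interactions. Assume therefore $L=N/(m+1)\geqq1$.

a. Starting from the single block $\Omega$, divide every block with more than $L$ sites as in the hypothesis, until none remains. When a block of $n'$ sites is divided, charge $\sigma(n')^{\alpha-1}$ to each of its sites. The divided blocks containing a given site have sizes exceeding $L$, each at most $\lambda$ times the preceding one. The number of interactions cut is therefore at most

$$\frac{\sigma NL^{\alpha-1}}{1-\lambda^{1-\alpha}} .$$

Call all the resulting blocks <u>active</u>.

b. Suppose $\theta$ satisfies (18) and is constant on each block, and let $h$ blocks be active. Allow its values on the active blocks to vary, subject to (18). They form a non-empty polytope, defined by $h+m+1$ equations in non-negative variables. At a vertex at most $h+m+1$ variables are positive. Since each block needs one, $\theta$ is then a unit vector on all but at most $m+1$ active blocks.

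Move to such a vertex, and declare inactive the blocks on which $\theta$ is a unit vector. If all remaining active blocks are single sites, stop. Otherwise divide each active block with at least two sites, keeping both parts active, and repeat.

c. In round $i=0,1,\dots$ at most $m+1$ blocks are divided, each of size at most $\lambda^iL$. Hence the process terminates, and these rounds cut at most

$$\frac{\sigma(m+1)L^\alpha}{1-\lambda^\alpha}$$

interactions. At the end, $s_\theta(e)>0$ is possible only if $e$ has been cut, or is a proper interaction at one of the at most $m+1$ active sites. Since

$$m+1\leqq(m+1)L^\alpha=NL^{\alpha-1}=(m+1)^{1-\alpha}N^\alpha,$$

there are at most $K$ such interactions.

6.2 <u>Proof of Theorem 4(ii)</u>.

Divide the grid into $m=k^d$ cubes of side $l$. On each cube set up the program (17), with $C$ that cube, $\mu$ uniform, and $I$ summed over its edges. Give the edges between different cubes zero terms. The gap of the whole program is the sum of the gaps on the cubes. As $ml^{d-1}=m^{1/d}N^{1-1/d}$, it suffices by 5.3b to show that $I_0\geqq l^{d-1}$.

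If $\frac14\leqq\bar t\leqq\frac34$, each of the sets $\{t=0\}$ and $\{t=1\}$ contains at most three quarters of the cube. Suppose one of them contains at least one quarter. By the theorem of Bollobás and Leader [5], a set of such size is joined to its complement by at least $l^{d-1}$ edges. Each of these has $s_\theta=1$.

Otherwise $0<t<1$ on more than half of the cube. Every site has at least two neighbors in the cube, so at least $l^d/2\geqq l^{d-1}$ edges have $s_\theta=1$.

7.1 <u>Stationary programs</u>.

Let a group $\Gamma$ act ergodically, preserving measure, on a standard atomless probability space $(\Omega,\mu)$. Let $W$ be a finite generating set containing the identity. Take $E=\Omega$, $\nu=\mu$, $[\omega]=W\omega$, and $E_c$ empty. Then $\nu(\partial T_n)\to0$ means that the sets $T_n$ are asymptotically invariant. The only possible rigid set is $\Omega$, and it is rigid precisely when the action is strongly ergodic.

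No such action of an amenable group is strongly ergodic [19], whereas the Bernoulli shift of a non-amenable group is (see [13]). Theorem 2 therefore has the following consequence for programs with bounded terms which satisfy (A)–(G). For amenable $\Gamma$, every maximizer belongs to a non-negative saddle-point, without any concavity. For the Bernoulli shift of an infinite finitely generated group, with the network augmented, this conclusion characterizes amenability.

When $\Gamma$ is the group of integers, the result covers on-off decisions with start-up costs in a stationary random environment, subject to constraints on expected resource use.

7.2 <u>Free groups</u>.

Let $\Gamma$ be free on $\sigma_1,\dots,\sigma_r$, and let it act on $\Omega=\{0,1\}^\Gamma$ with the uniform product measure. For each $i$ take the non-concave interactions $\{\omega,\sigma_i\omega\}$, distributed according to $\mu$, with a constant weight $w_i\geqq0$. We show that

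$$\beta(w)=\sum_iw_i-\max_iw_i .\tag{19}$$

A generator of largest weight defines by itself an ergodic action of the integers, which has no rigid set. Lemma 4, applied to its interactions alone, gives the inequality $\leqq$.

For the reverse inequality we use Bowen's result ([6]; see also [4]) that the Shannon entropy $H$ of any finite partition $\Pi$ of this space satisfies

$$\sum_iH(\Pi\vee\sigma_i^{-1}\Pi)\geqq(2r-1)H(\Pi).$$

Given an $\epsilon$-fine labelling, take the sets $\{\theta_k=1\}$ and divide the remainder of $\Omega$ into sets of measure at most $\epsilon$. Merge all these sets into a partition $\Pi$ with $n$ members, each of measure within $\epsilon$ of $1/n$. Neither step increases the cost.

Let $\kappa_i$ be the measure of the cut interactions of type $i$. By Fano's inequality,

$$H(\Pi\vee\sigma_i^{-1}\Pi)\leqq H(\Pi)+\log2+\kappa_i\log n .$$

Let first $\epsilon\to0$, so that $H(\Pi)\to\log n$, and then $n\to\infty$. We obtain $\sum_i(1-\kappa_i)\leqq1+o(1)$. Since each $1-\kappa_i$ is non-negative, $\sum_iw_i\kappa_i\geqq\sum_iw_i-\max_iw_i-o(1)$. This proves (19). By Theorems 1 and 3, (19) is the exact supremum of the gaps of programs on the augmented network with $a=w$, $b=0$ on these interactions.
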